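\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Hol}{\mathcal{H}}
\newcommand{\Prob}{\mathbb{P}}

\title{Global Optimization of a Fixed H\"older Function: Adaptation at Almost Every Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A global optimizer tuned with the wrong H\"older exponent loses a power of the horizon $T$ in cumulative regret. Worst-case arguments establish such losses with a different objective for each horizon. We determine what is lost on one fixed objective, for both exact and noisy evaluations. If either the exponent $\alpha$ or the constant $C$ is known, the minimax regret exponent can be attained. If neither is known, every algorithm loses a power of $T$ infinitely often on some fixed function. We characterize the prior information that avoids this loss. We then show that the loss can be made arbitrarily rare. With exact evaluations in dimension $n\geq2$, a deterministic algorithm that knows neither parameter has the minimax regret $O(CT^{1-\alpha/n})$ for every $0<\alpha<1$, outside a set of horizons on which $\sum 1/(T\log T)$ grows as slowly as we please. No algorithm makes this series converge for all objectives.
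\end{abstract}

\section{Introduction}

Global optimization seeks the minimum of an unknown function from its values at sequentially chosen points. When every trial is also a decision whose cost must be paid, performance is measured by the cumulative regret. Guarantees require some regularity, and the classical methods of Piyavskii \cite{piyavskii} and Shubert \cite{shubert} take this regularity as an input. For the simple regret, the input can be dispensed with at little cost \cite{munos,bartlett}.

For the cumulative regret, Gokcesu and Gokcesu \cite{source} minimize an $\alpha$-H\"older function of $n$ variables by a bisection rule with a Lipschitz score. The slope $T^{(1-\alpha)/n}$ gives the minimax regret $O(T^{1-\alpha/n})$. Their final corollary concerns a slope computed from a wrong exponent $\alpha'$, for which the bound deteriorates by a power of $T$.

With noisy evaluations, Locatelli and Carpentier \cite{lc} proved that no algorithm is minimax optimal for two exponents at once, even if the H\"older constant is known. Hadiji \cite{hadiji} determined the optimal compromises between exponents, and related results hold for higher smoothness and for kernel classes \cite{lws,ls}. The known ways around this obstruction require additional information, such as the optimal value \cite{lc}, or additional structure, such as self-similarity \cite{gmw,macai}.

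In these lower bounds, the difficult objective changes with the horizon. An optimizer that is left running faces only one objective, and may learn that its exponent was wrong. We therefore ask: \emph{does a fixed function pay for a wrong exponent, and if so, at how many horizons?} The distinction between uniform and individual rates is familiar in statistics \cite{blz,antos}, but we are not aware of earlier work on this question. Our answer has three parts, each valid for exact and for noisy evaluations.
\begin{itemize}
\item Without knowing the exponent or the constant, one can attain the minimax rate outside an arbitrarily sparse set of horizons (Theorem~\ref{thm:upper}). Only a constant factor is lost with exact evaluations, and a polylogarithmic factor with noise. Nothing beyond H\"older continuity is assumed. By contrast, the algorithm of \cite{source} with $\alpha'>\alpha$ loses a power of $T$ at every large horizon on one explicit function (Lemma~\ref{lem:example}).
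\item The exceptional horizons cannot be removed. Some fixed function incurs a polynomial loss infinitely often, and our algorithm attains the least possible exponent of this loss (Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}). With noise, this strengthens the impossibility result of \cite{lc,hadiji} to individual functions.
\item We characterize the prior information that permits the minimax exponent at all horizons (Theorem~\ref{thm:prior}). In particular, either one of the two H\"older parameters suffices. This differs from the worst-case theory, where knowing the constant does not help.
\end{itemize}

Several ingredients are borrowed. The bisection rule is that of \cite{source}, and packing arguments for such rules are standard \cite{bouttier}. The finite-horizon construction with a decoy and a hidden minimum follows \cite{lc,hadiji}. Testing a presumed regret bound against observed losses is the idea of regret balancing \cite{pacchiano}, and eventually rejecting a false closed hypothesis is classical \cite{dembo}.

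Section~\ref{sec:pre} defines the problem. Section~\ref{sec:algorithm} describes the algorithm. Section~\ref{sec:regret} bounds its regret and shows that the bounds cannot be improved in the senses above.

\section{Preliminaries}\label{sec:pre}

Throughout, $n\geq2$, $\Omega=[0,1]^n$, $\norm{\cdot}$ is the Euclidean norm and $\log$ has base $2$. Smooth means infinitely differentiable.

\begin{definition}
For $C\geq0$ and $0<\alpha\leq1$, the class $\Hol(C,\alpha)$ consists of the functions $f:\Omega\to[0,1]$ such that
\begin{align*}
|f(x)-f(y)|\leq C\norm{x-y}^\alpha,\qquad x,y\in\Omega.
\end{align*}
\end{definition}

An algorithm, possibly randomized, chooses $x_1,x_2,\ldots$ from its past observations and is not given a horizon. In the \emph{exact model} it observes $f(x_t)$. In the \emph{noisy model} it observes $f(x_t)$ plus an independent $N(0,1/4)$ variable. With $f_*=\min f$, its cumulative regret is
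\begin{align*}
R_T=\sum_{t=1}^T\big(f(x_t)-f_*\big).
\end{align*}
For $C>0$, the minimax expected regret on $\Hol(C,\alpha)$ is $T^{\gamma(\alpha)+o(1)}$ \cite{source,lc}, where
\begin{align*}
\gamma(\alpha)=\begin{cases}1-\alpha/n,&\text{exact model},\\ 1-\alpha/(n+2\alpha),&\text{noisy model}.\end{cases}
\end{align*}
In both models, $\gamma$ is continuous and strictly decreasing, with values in $[1/2,1)$. For $\alpha\leq\alpha'$, let
\begin{align*}
G(\alpha,\alpha')=1-\gamma(\alpha')\,\frac{1-\gamma(\alpha)}{\gamma(\alpha)}.
\end{align*}
Then $G(\alpha,\alpha')\geq\gamma(\alpha)$, with equality only if $\alpha=\alpha'$.

\begin{definition}
An algorithm has \emph{exponent at most $m$} on $f$ if $\limsup_T\log R_T/\log T\leq m$ almost surely. It \emph{adapts} to a nonempty set $\Pi\subset(0,\infty)\times(0,1]$ if it has exponent at most $\gamma(\alpha)$ on every $f\in\Hol(C,\alpha)$, for every $(C,\alpha)\in\Pi$.
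\end{definition}

No uniformity in $f$ is required. A bound $\mathbb{E}R_T\leq T^{m+o(1)}$ implies exponent at most $m$, by Markov's inequality and the Borel--Cantelli lemma along the powers of $2$.

We measure a set $E$ of horizons by
\begin{align*}
\mu(E)=\sum_{T\in E,\;T\geq2}\frac{1}{T\log T}.
\end{align*}
Thus $\mu([2,N])$ is of order $\log\log N$, and for $\epsilon>0$ the measure of a window $[T,T^{1+\epsilon}]$ tends to a positive constant. The problem dictates this scale. Since $R_T$ is nondecreasing, a polynomial loss at one horizon persists over such a window. Hence, if polynomial losses recur, the affected horizons cannot have natural or logarithmic density zero.

\section{The Algorithm}\label{sec:algorithm}

The algorithm repeatedly calls a base routine and adjusts the regret that this routine may spend on exploration.

In the exact model, we use the cells of \cite{source}. Let $\theta=2^{1/n}$ and $\Theta=\prod_{i=1}^n[0,\theta^{n-i}]$. A point of $\Theta$ is queried through its projection on $\Omega$, which preserves the H\"older condition and the minimum. Cells are obtained from $\Theta$ by repeatedly halving the longest side, so a cell of depth $d$ is congruent to $\theta^{-d}\Theta$. It contains the ball of radius $\theta^{-d}/2$ about its center and lies in the ball of radius $V\theta^{-d}$, where $V\geq1/2$ is half the diameter of $\Theta$.

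The routine $\mathsf{B}_p(\lambda)$ first queries the center of $\Theta$. After querying the center $x$ of a cell of depth $d$, it adds both halves of that cell to a list, with the score
\begin{align*}
f(x)-\lambda\theta^{-pd}.
\end{align*}
It then removes a cell of lowest score from the list, queries its center, and repeats. The algorithm of \cite{source} is $\mathsf{B}_1$. We use $\mathsf{B}_n$, whose bonus is proportional to the volume of the cell.

\begin{lemma}\label{lem:base}
There is a constant $A_n\geq3$ such that, for $f\in\Hol(C,\alpha)$, $\gamma=1-\alpha/n$ and all $\lambda,T>0$, the routine $\mathsf{B}_n(\lambda)$ satisfies
\begin{align*}
R_T\leq A_n\lambda+3T\epsilon,\qquad \epsilon=\lambda\,(CV^\alpha/\lambda)^{1/\gamma}.
\end{align*}
\end{lemma}
\begin{proof}
The quantity $CV^\alpha v^{1-\gamma}$ is at most $\epsilon$ for $v\leq\epsilon/\lambda$, and at most $\lambda v$ for larger $v$. Therefore
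\begin{align}\label{eq:surrogate}
|f(x)-f(y)|\leq\epsilon+\lambda(\norm{x-y}/V)^n.
\end{align}
The listed cells cover $\Theta$. By \eqref{eq:surrogate}, a listed cell containing a minimizer has score at most $f_*+\epsilon$, and hence so does the selected cell. Let $x_t$ and $d_t$ be the center and depth of the $t$-th queried cell. Comparing $x_t$ with the center of its parent gives
\begin{align}\label{eq:single}
f(x_t)-f_*\leq2\epsilon+4\lambda2^{-d_t},
\end{align}
which also holds for $t=1$. Put $e_t=(f(x_t)-f_*-3\epsilon)^+$.

Let $s\neq t$, $d_s\leq d_t$ and $\rho=\norm{x_s-x_t}$. Either the two cells have disjoint interiors, or cell $t$ lies in one half of cell $s$. In both cases $x_s$ is not interior to cell $t$, so $2^{-d_t}\leq(2\rho)^n$. By \eqref{eq:single} and \eqref{eq:surrogate}, both $e_t$ and $e_s$ are at most $5\lambda(2\rho)^n$. Thus the open balls with centers $x_t$ and radii $\frac14(e_t/5\lambda)^{1/n}$ are disjoint. Their radii are at most $1/4$, so they lie in $[-1,3]^n$. Comparing volumes gives $\sum_te_t\leq A_n\lambda$.
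\end{proof}

In the noisy model, we use the algorithm MeDZO of \cite[Theorem 2]{hadiji}, whose inputs are a horizon $T$ and a number $B\geq\sqrt T$. Let $a,L>0$, and let $u:[0,1]\to[0,1]$ satisfy $|u(s)-u(s_*)|\leq L|s-s_*|^a$ at an optimizer $s_*$. That theorem bounds the expected regret on $u$ by
\begin{align}\label{eq:medzo}
412(\log B)^{3/2}\max\big\{B,\;TL^{\frac1{1+a}}B^{-\frac a{1+a}}\big\}.
\end{align}
We run MeDZO on $f\circ\pi$, where $\pi:[0,1]\to\Omega$ is the Hilbert curve, which is surjective and $(1/n)$-H\"older \cite{strongin}. For $f\in\Hol(C,\alpha)$, the bound applies with $a=\alpha/n$ and $L=O(C)$.

The full algorithm is as follows.
\begin{enumerate}
\item Take as input a guess $\alpha'\in(0,1]$ and an infinite sequence of reset indices $1=r_1<r_2<\cdots$ with $r_{i+1}\geq r_i+2$. Make an arbitrary first query. For $k\geq1$, epoch $k$ consists of the times $2^k\leq t<2^{k+1}$.
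\item If $k$ or $k-1$ is a reset index, set $b_k=\gamma(\alpha')$. Otherwise, set
\begin{align*}
b_k=\min\Big\{1,\max\Big\{b_{k-1},\,b_{k-2}+\frac{z_{k-2}}{2(k-2)}\Big\}\Big\}.
\end{align*}
\item Set the budget $\lambda_k=2^{b_kk+\sqrt k}$.
\item During epoch $k$, run a fresh base routine. In the exact model, it is $\mathsf{B}_n(\lambda_k/(2A_n))$. In the noisy model, it is MeDZO with horizon $2^k$ and $B=\max\{2^{k/2},\lambda_k/k^4\}$.
\item Record the mean $y_k$ of the observations of epoch $k$. Once $y_{k+1}$ is available, define the surprise
\begin{align*}
z_k=\log\max\Big\{1,\;\frac{2^k(y_k-y_{k+1})}{\lambda_k}-1\Big\}.
\end{align*}
\end{enumerate}

\begin{remark}
The choice $\alpha'=1$ requires no knowledge of $f$. Each part of the update has a separate purpose.
\begin{itemize}
\item A surprise shows that the regret exceeded the budget, and so certifies that a larger budget was affordable. Step 2 moves to roughly the geometric mean of the budget and the certified regret.
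\item The factor $2^{\sqrt k}$ eventually outweighs the unknown constant, so late surprises cannot raise $b_k$ too far.
\item Early surprises can do so, and the resets erase them. Only one late reset is needed, but how late depends on $f$. This is why the resets may be arbitrarily sparse but must not stop.
\end{itemize}
\end{remark}

Let $\Delta_k\geq0$ be the mean of $f(x_t)-f_*$ over epoch $k$. Let $q=0$ in the exact model and $q=4$ in the noisy model. The next lemma is all that we need from the base routines.

\begin{lemma}\label{lem:epoch}
Let $f\in\Hol(C,\alpha)$ with $C>0$, and write $\gamma=\gamma(\alpha)$. Let each $b_k\in[1/2,1]$ be chosen in any way from the past. Almost surely, for all large $k$,
\begin{align}
&2^k\Delta_k\leq\lambda_k\max\big\{1,\;2^k(Dk^q/\lambda_k)^{1/\gamma}\big\},\label{eq:epoch}\\
&\big|(y_k-y_{k+1})-(\Delta_k-\Delta_{k+1})\big|\leq2^{-k}\lambda_k.\label{eq:noise}
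\end{align}
Up to a factor depending only on $n$ and $\alpha$, the constant $D$ is $C$ in the exact model and $C^{n/(n+2\alpha)}$ in the noisy model.
\end{lemma}
\begin{proof}
In the exact model, Lemma~\ref{lem:base} gives \eqref{eq:epoch} with $D=2A_nCV^\alpha$, and the left side of \eqref{eq:noise} is zero.

In the noisy model, $B=\lambda_k/k^4$ and $\log B\leq2k$ for large $k$. Apply \eqref{eq:medzo} conditionally on the past. By Markov's inequality, $2^k\Delta_k$ exceeds $k^4$ times the maximum in \eqref{eq:medzo} with probability $O(k^{-5/2})$, so this happens finitely often. Since $1+a/(1+a)=1/\gamma$, we obtain \eqref{eq:epoch} with $D=L^{1/(1+2a)}$. Finally, $y_k-f_*-\Delta_k$ is $N(0,2^{-k-2})$, so its modulus is eventually at most $k2^{-k/2}$. As $\lambda_k\geq2^{k/2+\sqrt k}$, this gives \eqref{eq:noise}.
\end{proof}

\section{Regret analysis}\label{sec:regret}

We first show that the budget eventually stays below the target $U_k=Dk^q2^{\gamma k}$, and that the total surprise between resets is bounded. We work on the event of Lemma~\ref{lem:epoch}.

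\begin{lemma}\label{lem:safe}
Let $f\in\Hol(C,\alpha)$ with $C>0$ and $\alpha<\alpha'$. There is a reset index $k_0$ such that, for all $k\geq k_0$, we have $\lambda_k\leq U_k$ and
\begin{align}\label{eq:drop}
\Delta_k-\Delta_{k+1}\leq3\cdot2^{z_k-k}U_k.
\end{align}
Moreover, whenever $r_i\geq k_0$,
\begin{align}\label{eq:stage}
\sum_{r_i\leq k<r_{i+1}}\frac{z_k}{k}\leq4.
\end{align}
\end{lemma}
\begin{proof}
The inequality $\lambda_k\leq U_k$ is equivalent to $b_k\leq\beta_k$, where
\begin{align*}
\beta_k=\gamma+\frac{\log(Dk^q)}{k}-\frac1{\sqrt k}.
\end{align*}
The sequence $\beta_k$ is eventually increasing, with limit $\gamma>\gamma(\alpha')$. Choose a reset index $k_0$ from which on \eqref{eq:epoch} and \eqref{eq:noise} hold, $\beta_k$ is increasing, and $\beta_k\geq\gamma(\alpha')$.

Suppose $k\geq k_0$ and $z_k>0$. By \eqref{eq:noise},
\begin{align*}
\lambda_k<2^{z_k}\lambda_k\leq2^k(\Delta_k-\Delta_{k+1})\leq2^k\Delta_k.
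\end{align*}
So the maximum in \eqref{eq:epoch} is its second term, and rearranging gives $\lambda_k2^{\gamma z_k}\leq U_k$. Since $\gamma\geq1/2$, we get
\begin{align}\label{eq:safe}
b_k+\frac{z_k}{2k}\leq\beta_k.
\end{align}
If $z_k=0$, then \eqref{eq:safe} is just $b_k\leq\beta_k$. Step 2 and the monotonicity of $\beta_k$ now show by induction that \eqref{eq:safe} holds for all $k\geq k_0$. In particular, $\lambda_k\leq U_k$. By \eqref{eq:noise}, we also have $2^k(\Delta_k-\Delta_{k+1})\leq(2^{z_k}+2)\lambda_k$, which gives \eqref{eq:drop}.

As $\beta_k<1$, the truncation in Step 2 is inactive. Hence $z_k/k\leq2(b_{k+2}-b_k)$ for $r_i\leq k\leq r_{i+1}-3$. These terms sum to at most $2$, because every $b_k$ lies in $[1/2,1]$. The two remaining terms of \eqref{eq:stage} are at most $1$ each, by \eqref{eq:safe}.
\end{proof}

The regret of an epoch may become visible only much later. The next proof shows that a long delay must end in a proportionally large surprise.

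\begin{theorem}\label{thm:upper}
Let $\psi:[1,\infty)\to(0,\infty)$ be nondecreasing and unbounded. Choose the resets so that $\psi(2^{r_i/2})\geq i^2$ for $i\geq2$. Let $f\in\Hol(C,\alpha)$ with $C>0$ and $\alpha<\alpha'$. Almost surely, there is a set $E$ of horizons with
\begin{align*}
\mu(E\cap[2,N])\leq\psi(N)\quad\text{for all large }N,
\end{align*}
such that, for $T\notin E$,
\begin{align*}
R_T\leq\begin{cases}A\,C\,T^{1-\frac\alpha n},&\text{exact model},\\[2pt] A\,C^{\frac n{n+2\alpha}}\,T^{\frac{n+\alpha}{n+2\alpha}}\log^4T,&\text{noisy model}.\end{cases}
\end{align*}
Here $A$ depends only on $n$ and $\alpha$.

Over all horizons, the algorithm has exponent at most $G(\alpha,\alpha')$ on $f$. If instead $\alpha\geq\alpha'$, it has exponent at most $\gamma(\alpha')$.
\end{theorem}
\begin{proof}
Let $T$ belong to epoch $k\geq k_0$. For $k_0\leq j\leq k$, \eqref{eq:drop} gives
\begin{align*}
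\Delta_j\leq\Delta_{2k}+3\sum_{l=j}^{2k-1}2^{z_l-l}U_l.
\end{align*}
Multiply by $2^j$ and sum over $j$. The queries before epoch $k_0$ cost at most $2^{k_0}$, so
\begin{align*}
R_T\leq2^{k_0}+2^{k+1}\Delta_{2k}+6\sum_{l=k_0}^{2k-1}2^{z_l+\min\{0,k-l\}}U_l.
\end{align*}
Since $2^k\leq\lambda_{2k}\leq U_{2k}$, \eqref{eq:epoch} gives
\begin{align*}
2^k\Delta_{2k}\leq k^{O(1)}\max\big\{2^{(2\gamma-1)k},\,2^{(2-1/\gamma)k}\big\}=o(U_k),
\end{align*}
because $2\gamma-1$ and $2-1/\gamma$ are both less than $\gamma$. Put $c=(1-\gamma)/2$. As $\gamma\geq1/2$, we have $2^{\min\{0,k-l\}}U_l\leq2^{q-2c|k-l|}U_k$ for $l<2k$. Hence, for large $k$,
\begin{align}\label{eq:kernel}
R_T\leq U_k\Big(1+6\cdot2^q\sum_{l=k_0}^{2k-1}2^{z_l-2c|k-l|}\Big).
\end{align}

Say that $l$ \emph{spoils} $k$ if $k_0\leq l<2k$ and $z_l>1+c|k-l|$. If no $l$ spoils $k$, the sum in \eqref{eq:kernel} is at most $2\sum_{i\in\mathbb{Z}}2^{-c|i|}$. Since $U_k\leq DT^\gamma\log^qT$, the asserted regret bound then holds. Let $E$ consist of the spoiled epochs and the finitely many horizons before \eqref{eq:kernel} applies.

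An index $l$ that spoils some epoch has $z_l>1$, so it spoils at most $2z_l/c+1\leq3z_l/c$ epochs. Each such epoch $k$ has measure at most $1/k\leq2/l$. For large $N$, at most $\sqrt{\psi(N)}$ reset indices lie in $[1,2\log N]$. By \eqref{eq:stage},
\begin{align*}
\mu(E\cap[2,N])&\leq O(1)+\frac6c\sum_{k_0\leq l\leq2\log N}\frac{z_l}l\\
&\leq O(1)+\frac{24}c\sqrt{\psi(N)},
\end{align*}
which is eventually at most $\psi(N)$.

For the bound at all horizons, insert $2^{\gamma(\alpha')k}\leq\lambda_k\leq U_k$ in \eqref{eq:epoch} to get $2^k\Delta_k\leq k^{O(1)}2^{G(\alpha,\alpha')k}$, and sum over the epochs. If $\alpha\geq\alpha'$, then $f\in\Hol(C\sqrt n,a)$ for every $a<\alpha'$, and $G(a,\alpha')\to\gamma(\alpha')$ as $a\uparrow\alpha'$.
\end{proof}

Fixing the objective does not by itself make the losses rare. Without feedback, they can occur at every horizon.

\begin{lemma}\label{lem:example}
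Let $0<\alpha<1$ and $p\in\{1,n\}$. There are an $\alpha$-H\"older function and $c>0$ for which, in the exact model, $\mathsf{B}_p(\lambda)$ has $R_T\geq cT\lambda^{-\alpha/(p-\alpha)}$ for all $T$ and all large $\lambda$.
\end{lemma}
\begin{proof}
Rescaling the objective only rescales $\lambda$, so we may ignore its range. For a large constant $M\geq1$, let
\begin{align*}
f(x)=\norm{x}^\alpha+M\Big(\big(x(1)-\norm{x}/(4V)\big)^+\Big)^\alpha,
\end{align*}
where $x(1)$ is the first coordinate. Then $f_*=0$, and $f(x)\leq2M\norm{x}^\alpha$ on $\Theta$. Call $s=\theta^{-d}$ the scale of a cell of depth $d$. Put $W=4V^2+2V$, and define $s_0$ by $\lambda s_0^{p-\alpha}=2MW$. Let $\xi=(0,(W-V)s_0,0,\ldots,0)$, with $\lambda$ so large that $Ws_0\leq1$.

Consider a cell of scale $s$ and center $x$ that contains $\xi$. If $s>s_0$, then $\norm x\leq Ws$, so $f(x)\leq2MWs^\alpha\leq\lambda s^p$. If $s\leq s_0$, then $x(1)\leq Vs_0$ and $4V^2s_0\leq\norm x\leq Ws_0$, so $f(x)=\norm x^\alpha\leq Ws_0^\alpha$. Hence the list always contains a cell of score at most $Ws_0^\alpha$.

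Let $s_1$ be the largest scale with $\lambda s_1^{p-\alpha}\leq M/8$. Then $s_1/s_0\geq\theta^{-1}(16W)^{-1/(p-\alpha)}$, a bound independent of $M$. The center $x$ of the cell of scale $s_1$ at the origin has $x(1)\geq s_1/2$ and $\norm x\leq Vs_1$, so $f(x)\geq Ms_1^\alpha/4$. The halves of this cell have score at least $Ms_1^\alpha/8$, which exceeds $Ws_0^\alpha$ for large $M$. They are therefore never selected. Every query thus has norm at least $s_1/2$ and costs at least $(s_1/2)^\alpha$.
\end{proof}

\begin{remark}
The tuning of \cite{source} has $p=1$ and $\lambda=VT^{(1-\alpha')/n}$. For $\alpha<\alpha'<1$, Lemma~\ref{lem:example} gives the regret exponent $1-\frac{1-\alpha'}{1-\alpha}\frac\alpha n$ at every large horizon. This matches the upper bound derived in the proof of the final corollary there.
\end{remark}

We now turn to lower bounds for an arbitrary algorithm, in either model. We write $\Prob_f$ for probabilities when the objective is $f$, and put
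\begin{align*}
\norm w_\alpha=\sup_x|w(x)|+\sup_{x\neq y}\frac{|w(x)-w(y)|}{\min\{1,\norm{x-y}\}^\alpha}.
\end{align*}
This norm is nondecreasing in $\alpha$. Fix a smooth $\phi:\mathbb{R}^n\to[0,1]$ that vanishes outside the interior of the unit cube and equals $1$ on a smaller cube. For a cube $Q\subset\Omega$ of side $h$, let $\phi_Q$ be its copy rescaled to $Q$. Then $\norm{\phi_Q}_\alpha=O(h^{-\alpha})$.

\begin{definition}
A \emph{site} is a pair $(u,Q)$, where $u$ is smooth and equals its minimum throughout the cube $Q\subset\Omega$. A continuous function $f$ \emph{refines} $(u,Q)$ if $f\leq u$, with equality outside the interior of $Q$. A site $(u',Q')$ refines $(u,Q)$ if $u'$ does and $Q'\subset Q$.
\end{definition}

Refinement is transitive and is preserved by uniform limits. It lets us modify an objective without undoing an earlier failure of the algorithm.

\begin{lemma}\label{lem:freeze}
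Let $(u,Q)$ be a site with $\Prob_u(R_T\geq\rho)>\eta$. Then there is a cube $Q'\subset Q$ such that $\Prob_f(R_T\geq\rho)>\eta$ for every $f$ that refines $(u,Q')$.
\end{lemma}
\begin{proof}
Divide $Q$ into $N$ equal cubes. Under $u$, the interior of one of them, $Q'$, is visited by time $T$ with probability at most $T/N$. Run the algorithm on $u$ and on $f$ with the same randomness and noise. If there is no such visit, the first $T$ queries and their values coincide. Since $\min f\leq\min u$, the regret on $f$ is then at least the regret on $u$. It remains to take $N$ large.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\alpha<\alpha'$, $g<G(\alpha,\alpha')$ and $\epsilon>0$. Let $(u,Q)$ be a site with $2\epsilon\leq u\leq1$. Suppose that the algorithm has exponent at most $\gamma(\alpha')$ on every smooth $f$ that refines $(u,Q)$ and has $\norm{f-u}_1\leq\epsilon$.

Then, for arbitrarily large $T$, there is a site $(w,Q')$ refining $(u,Q)$ such that $\norm{w-u}_\alpha\leq2\epsilon$ and
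\begin{align*}
\Prob_f(R_T\geq T^g)>1-3\epsilon
\end{align*}
for every $f$ that refines $(w,Q')$.
\end{lemma}
\begin{proof}
Write $\gamma=\gamma(\alpha)$. Since $g<G(\alpha,\alpha')$, we can choose $m$ with
\begin{align}\label{eq:m}
\gamma(\alpha')<m<(1-g)\frac{\gamma}{1-\gamma}.
\end{align}
Let $\delta=2T^{g-1}$. For a site $(v,S)$, let $S^-$ and $S^+$ be two of the $2^n$ half-size subcubes of $S$. Define the decoy $v_T=v-\delta\phi_{S^-}$. Call $(v,S)$ \emph{near} if it refines $(u,Q)$ and $\norm{v-u}_1<\epsilon$.

We claim that some near site satisfies
\begin{align}\label{eq:quiet}
\Prob_{v_T}(R_T\geq T^m)\leq\epsilon\quad\text{for infinitely many }T.
\end{align}
Suppose not, and start from $(v^0,S^0)=(u,Q)$. Given a near site $(v^j,S^j)$, take $T_j>j$ so large that $v^{j+1}=v^j_{T_j}$ has the following properties:
\begin{itemize}
\item $\Prob_{v^{j+1}}(R_{T_j}\geq T_j^m)>\epsilon$ and $\norm{v^{j+1}-u}_1<\epsilon$;
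\item the derivatives of $v^{j+1}-v^j$ of orders $0,\ldots,j$ have modulus at most $2^{-j}$.
\end{itemize}
The function $v^{j+1}$ is minimal on a cube inside $S^j$. Shrinking this cube by Lemma~\ref{lem:freeze} gives a near site $(v^{j+1},S^{j+1})$. The limit $f$ of the $v^j$ is smooth, refines all these sites, and has $\norm{f-u}_1\leq\epsilon$. Yet $\Prob_f(R_{T_j}\geq T_j^m)>\epsilon$ for every $j$. As $m>\gamma(\alpha')$, this contradicts the hypothesis and proves the claim.

Fix a near site $(v,S)$ satisfying \eqref{eq:quiet}, and let $T\to\infty$ through the corresponding horizons. Put $h=\delta^{1/\alpha}\log T$. The cube $S^+$ contains $N\asymp h^{-n}$ cubes of side $h$ with disjoint interiors. Under $v_T$, each query in $S^+$ costs $\delta$. So, if $R_T<T^m$, at most $\min\{T,T^m/\delta\}$ of the first $T$ queries lie in $S^+$. Let
\begin{align*}
K=\frac{\min\{T,T^m/\delta\}}{\epsilon N}=O\big(T^m\delta^{n/\alpha-1}\log^nT\big).
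\end{align*}
For a small cube $S'$, let $\mathcal A$ be the event that its interior is visited at most $K$ times by time $T$. By \eqref{eq:quiet}, averaging and Markov's inequality, we can choose $S'$ so that $\Prob_{v_T}(\mathcal A)\geq1-2\epsilon$.

Set $w=v_T-2\delta\phi_{S'}$. Then $\norm{w-v}_\alpha=O(\delta h^{-\alpha})\to0$, so $\norm{w-u}_\alpha\leq2\epsilon$ for large $T$. We next show that
\begin{align}\label{eq:tv}
\Prob_w(\mathcal A)=\Prob_{v_T}(\mathcal A)+o(1).
\end{align}

In the exact model, $\gamma/(1-\gamma)=n/\alpha-1$, so $K\to0$ by \eqref{eq:m}. Then $\mathcal A$ means that there is no visit, and the two probabilities are equal.

In the noisy model, $\gamma/(1-\gamma)=n/\alpha+1$, so $K\delta^2\to0$ by \eqref{eq:m}. Consider an environment that answers according to $w$ on the first $\lfloor K\rfloor$ visits to the interior of $S'$, and according to $v_T$ otherwise. It gives $\mathcal A$ the same probability as $w$ does. By the chain rule, the Kullback--Leibler divergence between the laws of the first $T$ rounds in this environment and under $v_T$ is at most $8K\delta^2$. Pinsker's inequality gives \eqref{eq:tv}.

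Under $w$, each query outside the interior of $S'$ costs at least $\delta$. Also $K\leq T/2$ for large $T$. Thus $R_T\geq T\delta/2=T^g$ on $\mathcal A$, and $\Prob_w(R_T\geq T^g)>1-3\epsilon$. The function $w$ is minimal on a cube inside $S'$, and Lemma~\ref{lem:freeze} provides $Q'$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $C>0$ and $0<\alpha<\alpha'\leq1$. The following hold for every algorithm, in either model.
\begin{enumerate}
\item Suppose it has exponent at most $\gamma(\alpha')$ on every smooth function $\Omega\to[0,1]$. Then there is $f\in\Hol(C,\alpha)$ on which, almost surely,
\begin{align*}
\limsup_{T\to\infty}\frac{\log R_T}{\log T}\geq G(\alpha,\alpha').
\end{align*}
\item Suppose it adapts to $\{C\}\times(\alpha,\alpha']$, and let $\varepsilon_T\to0$ be any sequence. Then there is $f\in\Hol(C,\alpha)$ on which, almost surely, $R_T\geq T^{\gamma(\alpha)+\varepsilon_T}$ for infinitely many $T$.
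\end{enumerate}
\end{theorem}
\begin{proof}
Let $\epsilon_j=2^{-j-1}\min\{1,C\}$ for $j\geq1$, and start from the site $(u_0,Q_0)=(1,\Omega)$.

For the first part, take $g_j<G(\alpha,\alpha')$ tending to $G(\alpha,\alpha')$. Apply Lemma~\ref{lem:step} to $(u_{j-1},Q_{j-1})$ with $g_j$ and $\epsilon_j$. This gives a horizon $T_j>j$ and a site $(u_j,Q_j)$. Since $\sum_j2\epsilon_j=\min\{1,C\}$, the condition $2\epsilon_j\leq u_{j-1}\leq1$ holds at every step, and the $u_j$ converge uniformly to some $f\in\Hol(C,\alpha)$. This function refines every site, so $\Prob_f(R_{T_j}<T_j^{g_j})\leq3\epsilon_j$. By the Borel--Cantelli lemma, almost surely $R_{T_j}\geq T_j^{g_j}$ for all large $j$.

For the second part, we also change the exponents at each step. Let $a_0=\alpha'$. Choose $a_j\in(\alpha,a_{j-1})$ and $g_j$ with
\begin{align*}
\gamma(\alpha)<g_j<G(a_j,a_{j-1}).
\end{align*}
This is possible by continuity, since $G(\alpha,a_{j-1})>\gamma(\alpha)$. At step $j$, apply Lemma~\ref{lem:step} with the exponents $a_j<a_{j-1}$. Its hypothesis holds: we have $\norm{1-u_{j-1}}_{a_{j-1}}\leq\sum_{i<j}2\epsilon_i$, so all the smooth functions it concerns lie in $\Hol(C,a_{j-1})$. Take $T_j>j$ so large that $\gamma(\alpha)+\varepsilon_{T_j}\leq g_j$, and conclude as before.
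\end{proof}

The first part shows that the exponents $\gamma(\alpha')$ and $G(\alpha,\alpha')$ in Theorem~\ref{thm:upper} form an optimal pair. It uses smooth functions with arbitrarily large constants. The next result shows that unbounded constants are the only obstruction to adaptation.

\begin{theorem}\label{thm:prior}
Let $\underline\alpha$ be the infimum of the exponents that occur in $\Pi$. In either model, some algorithm adapts to $\Pi$ if and only if, for every $a>\underline\alpha$, the set
\begin{align}\label{eq:criterion}
\{C:\ (C,\alpha)\in\Pi\text{ for some }\alpha\geq a\}
\end{align}
is bounded. In particular, adaptation is possible if a bound on $C$ is known or if $\alpha$ is known, and impossible if both are unrestricted.
\end{theorem}
\begin{proof}
Suppose \eqref{eq:criterion} is unbounded for some $a>\underline\alpha$. A smooth function $\Omega\to[0,1]$ with Lipschitz constant $L$ lies in $\Hol(L\sqrt n,\alpha)$ for every $\alpha$. An algorithm that adapts to $\Pi$ therefore has exponent at most $\gamma(a)$ on all such functions. Choose $(C,\alpha)\in\Pi$ with $\alpha<a$. The first part of Theorem~\ref{thm:lower} gives a contradiction, since $G(\alpha,a)>\gamma(\alpha)$.

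Conversely, suppose the condition holds. It also holds for the closure $\overline\Pi$ of $\Pi$ in $[0,\infty)\times(0,1]$. Fix a dense sequence $p_1,p_2,\ldots$ in $\Omega$. Before epoch $k$, insert $k^3$ queries at each of $p_1,\ldots,p_k$, and let $\hat f_1,\ldots,\hat f_k$ be the mean observations. Let $\hat\alpha_k$ be the supremum of the exponents of the pairs $(C,\alpha)\in\overline\Pi$ that pass the test
\begin{align*}
|\hat f_i-\hat f_j|\leq C\norm{p_i-p_j}^\alpha+2/k,\qquad i,j\leq k.
\end{align*}
Take $\hat\alpha_k=1$ if no pair passes. Run Steps 3 and 4 for $2^k$ queries with $b_k=\gamma(\hat\alpha_k)$.

Let $f$ belong to one of the classes of $\Pi$, and let $\alpha_*$ be the supremum of the exponents of the pairs in $\overline\Pi$ whose class contains $f$. By the Gaussian tail bound, almost surely $\max_{i\leq k}|\hat f_i-f(p_i)|\leq1/k$ for all large $k$. Then $\hat\alpha_k\geq\alpha_*$.

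If $\limsup\hat\alpha_k>a>\alpha_*$, pairs with exponents at least $a$ pass infinitely often. Their constants are bounded, so a subsequence converges in $\overline\Pi$. By density and continuity, $f$ belongs to the class of the limit pair. This contradicts the definition of $\alpha_*$. Hence $b_k\to\gamma(\alpha_*)$.

The inserted queries cost $O(\log^5T)$ in total. The function $f$ is $\alpha$-H\"older for every $\alpha<\alpha_*$, so \eqref{eq:epoch} bounds the exponent on $f$ by $G(\alpha,\alpha_*)$. Letting $\alpha\uparrow\alpha_*$ gives exponent at most $\gamma(\alpha_*)$, as required.
\end{proof}

\begin{remark}
Theorem~\ref{thm:prior} allows a factor $T^{o(1)}$. By the second part of Theorem~\ref{thm:lower}, when only $C$ is known this factor cannot be replaced by any prescribed subpolynomial one. Thus the bounds of Theorem~\ref{thm:upper} need infinitely many exceptional horizons even when $C$ is known. All our guarantees are asymptotic, in that the horizon from which they apply depends on $f$.
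\end{remark}

Finally, the function $\psi$ in Theorem~\ref{thm:upper} may grow arbitrarily slowly, but it cannot be bounded.

\begin{corollary}\label{cor:sharp}
Let $0<\alpha_1<\alpha_2\leq1$. In either model, no algorithm has the following property: for $i=1,2$ and every $\alpha_i$-H\"older $f:\Omega\to[0,1]$, almost surely $R_T\leq T^{\gamma(\alpha_i)+o(1)}$ outside a set $E$ of horizons with $\mu(E)<\infty$.
\end{corollary}
\begin{proof}
Let $\epsilon>0$. If $\mu(E)<\infty$, then for all large $T$ the window $[T,T^{1+\epsilon}]$ contains a horizon $T'\notin E$. Hence
\begin{align*}
R_T\leq R_{T'}\leq T^{(1+\epsilon)\gamma(\alpha_i)+o(1)}.
\end{align*}
Since $\epsilon$ is arbitrary, the algorithm adapts to $(0,\infty)\times\{\alpha_1,\alpha_2\}$. This contradicts Theorem~\ref{thm:prior}.
\end{proof}

\end{document}
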